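# Non-Gaussian Component Analysis from Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian component analysis (NGCA) seeks the subspace outside of which a density on $\mathbb R^d$ is Gaussian. Sparse NGCA builds vectors in this subspace from randomly drawn test functions and fits an ellipsoid to them. The random search is its bottleneck, and for independent samples the problem is now believed to be intractable. We show that this obstruction disappears when the data come from Langevin or Hamiltonian dynamics. A closed formula in the covariance and one lagged covariance gives an ellipsoid that contains the vectors of *all* normalized test functions and spans exactly the target subspace. One eigendecomposition then recovers the subspace from $N$ pairs of observations with error of order $\lambda^{-1}\sqrt{d/N}$, where $\lambda$ is the signal strength of the best test functions. The noise covariance is unknown, the subspace may have any dimension, and no moment gap is needed. For overdamped dynamics we prove that this rate is minimax over all choices of observation times, while independent samples admit no uniformly consistent estimator on the same class. We also treat a single metastable trajectory, equidistant observations and unknown friction.

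*Keywords:* dimension reduction, non-Gaussian components, Stein identity, Langevin dynamics, metastability, minimax rate

*Mathematics Subject Classification:* 62H25, 62M05, 62C20, 60G10

## 1 Introduction

The structure of a high dimensional distribution is often confined to a few linear coordinates, the others being Gaussian noise. NGCA [1] aims to find these coordinates when neither the signal law nor the noise covariance is known. It rests on a Stein identity: if a test function $\psi$ satisfies $\mathbb E[X\psi(X)]=0$, then $\mathbb E\nabla\psi(X)$ belongs to the non-Gaussian subspace.

The Sparse NGCA of Diederichs, Juditsky, Spokoiny and Schütte [8] produces many such vectors by convex projection and reads the subspace off a rounding ellipsoid. Its guarantee is conditional on having drawn informative test functions. In the experiments of [8] this fails from about $d=13$ for a Gaussian mixture, and the authors identify the Monte Carlo search as the chief weakness of the method. The semidefinite version [9] still needs a supply of informative test functions.

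Later work explains the difficulty. The polynomial guarantees of [12, 19] have a degree that grows with the order $k$ of the first non-Gaussian moment. Low-degree methods need about $d^{k/2}$ samples [10], and related lower bounds hold for statistical queries and polynomial threshold tests [5, 6, 7]. Under standard lattice assumptions, no polynomial time algorithm solves the general problem [3].

All these results concern independent samples. A main use of the method in [8, 9], however, is to find long-lived states of a physical system, and such systems are usually observed along trajectories. We solve NGCA for data of this kind.

- The search over test functions can be done in closed form, using two covariance matrices (Theorem 1).
- The resulting estimator needs a number of observations linear in $d$, for every subspace dimension and however many moments are Gaussian (Theorem 2).
- For overdamped dynamics, its error is optimal simultaneously in $N$, $d$ and the signal strength (Theorem 3).
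- On one overdamped trajectory, the number of relaxation times that must be covered does not grow with $d$ (Theorem 4).

Several ingredients have a history. Lagged covariances are used to extract slow coordinates in time-lagged ICA [16, 18]. Closest to our setting, Tolkowsky, Meidler and Zuk [20] use the autocovariance of a diffusion to measure and decompose mode separation. Courtade, Fathi and Pananjady [4] construct Stein kernels from a Poisson equation and bound non-Gaussianity by the Poincaré constant. Their variational argument is the nearest relative of Theorem 1. In physical terms, our matrix $K$ is a function of the Laplace transform of Mori's memory kernel [17]. Dynamics is also known to simplify the learning of graphical models [2, 11]. To our knowledge, none of these works gives a recovery guarantee for the non-Gaussian subspace.

Section 2 contains the model and the results, Section 3 the algorithm, and Section 4 two examples. The proofs are in the appendix.

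## 2 Non-Gaussian Component Analysis along a trajectory

### 2.1 The setup

Let $\rho$ be a smooth positive density on $\mathbb R^d$ with mean zero and covariance $C$, and put $A=C^{-1}$. We assume that $\nabla\log\rho$ is Lipschitz, so that the dynamics below is well defined. The Lipschitz constant enters none of our bounds. The NGCA model is
$$\rho(x)=\phi_\Sigma(x)\,q(Tx),$$
where $\phi_\Sigma$ is a centered normal density and $\Sigma,q,T$ are unknown. The *target subspace* $\mathcal I$ is the smallest possible range of $T^\top$. We write $m$ for its dimension, $\Pi^*$ for its orthogonal projector, and $\Pi^\perp=I-\Pi^*$. Then
$$w\perp\mathcal I\iff w^\top\nabla\log\rho(x)=-w^\top Ax\quad\text{for all }x.\tag{1}$$
Indeed, if $Tw=0$ then $w^\top\nabla\log\rho$ is linear, and the identity $\mathbb E[X\nabla\log\rho(X)^\top]=-I$ determines its coefficients. Conversely, $\rho/\phi_C$ is constant along the subspace of all $w$ with this property.

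The data are positions of the stationary process
$$dX=V\,dt,\qquad M\,dV=\nabla\log\rho(X)\,dt-\Gamma V\,dt+\sqrt{2\Gamma}\,dW,$$
with mass $M\succ0$, friction $\Gamma\succeq0$ and invariant law $\rho\otimes\mathcal N(0,M^{-1})$. Hamiltonian dynamics is the case $\Gamma=0$. We also allow the *overdamped* case $M=0$, $\Gamma\succ0$, which means
$$\Gamma\,dX=\nabla\log\rho(X)\,dt+\sqrt{2\Gamma}\,dW.$$
Velocities and forces are not observed. The matrices $M$ and $\Gamma$ are known, except in Theorem 6.

Fix any mean observation lag $\tau>0$. We take $\tau$ as the unit of time and replace $x$ by $(M/\tau^2+\Gamma/\tau)^{1/2}x$. The equations keep their form, and from now on
$$\tau=1,\qquad M+\Gamma=I.$$
A *pair* is $(X,X')=(X(0),X(t))$, where $t$ is an independent exponential time of mean one that need not be recorded. The matrix $C_1=\mathbb E[XX'^\top]$ is symmetric by time reversal.

We write $|\cdot|$ for the Euclidean norm and $\mathcal B_d$ for its unit ball. For matrices, $\|\cdot\|$ is the operator norm and $\lambda_j$ is the $j$-th largest eigenvalue. Constants $c$ are absolute and constants $c_\kappa$ depend only on $\kappa$. Both may change from line to line.

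### 2.2 The elements of the target subspace

Let $H^1(\rho)$ be the Sobolev space with norm $\|\psi\|_*^2=\mathbb E\psi(X)^2+\mathbb E|\nabla\psi(X)|^2$. An exhaustive search over test functions would produce the convex set
$$\mathcal S=\bigl\{\mathbb E\nabla\psi(X):\ \mathbb E[X\psi(X)]=0,\ \|\psi\|_*\le1\bigr\}.$$
Sparse NGCA explores finitely many of its directions. A pair carries information on all of them.

**Theorem 1.** *The matrix*
$$K=I+C-C\,C_1^{-1}C\tag{2}$$
*is well defined and satisfies $0\preceq K\preceq I$. Moreover,*
$$\operatorname{range}K=\mathcal I,\qquad \mathcal S\subseteq K^{1/2}\mathcal B_d .$$
*In the overdamped case, $\mathcal S=K^{1/2}\mathcal B_d$.*

**Recovering the target subspace.** For $m\ge1$, $\kappa\ge1$ and $0<\lambda\le1$, let $\mathcal P=\mathcal P(d,m,\kappa,\lambda)$ consist of the densities with $\dim\mathcal I=m$ and
$$C\succeq\kappa^{-1}I,\qquad \sup_{|u|=1}\mathbb E\,e^{(u^\top X)^2/\kappa}\le2,\qquad \mathcal S\supseteq\sqrt\lambda\,(\mathcal B_d\cap\mathcal I).$$
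The second condition implies $C\preceq\kappa I$. The third gives $K\succeq\lambda\Pi^*$.

The third condition holds whenever some $\beta_j\in\mathcal S$ and probability weights $\mu_j$ satisfy $\lambda_m(\sum_j\mu_j\beta_j\beta_j^\top)\ge\lambda$. This is the signal condition of [8, Theorem 3], except that the test functions now only have to exist. By Theorem 1, every non-Gaussian $\rho$ satisfies it for some $\lambda>0$.

Given pairs $(X_i,X_i')$, $i\le N$, put
$$\hat C=\frac1{2N}\sum_i(X_iX_i^\top+X_i'X_i'^\top),\qquad \hat C_1=\frac1{2N}\sum_i(X_iX_i'^\top+X_i'X_i^\top).\tag{3}$$
Let $\hat K$ be the plug-in version of (2), and let $\hat\Pi$ project on its $m$ leading eigenvectors. If an inverse does not exist, the estimate is an arbitrary projector. For $0<\varepsilon<1$ write $\delta_N=\sqrt{(d+\log(1/\varepsilon))/N}$.

**Theorem 2.** *Let $\rho\in\mathcal P$ and let the pairs be independent. Put $\Delta=c\kappa^7\delta_N$ for a suitable $c$. With probability at least $1-\varepsilon$,*
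$$\|\hat\Pi-\Pi^*\|\le2\Delta/\lambda,$$
*and, if $\Delta<\lambda/2$, exactly $m$ eigenvalues of $\hat K$ exceed $\Delta$. In particular,*
$$\mathbb E\|\hat\Pi-\Pi^*\|\le c\kappa^7\lambda^{-1}\sqrt{d/N}.$$

The bound involves neither $m$ nor any derivative of $q$.

**Optimality.** Consider $N$ observations separated by gaps in $(0,\infty]$, where an infinite gap means an independent restart. The gaps are known to the statistician. They may be deterministic, or random and independent of the process.

**Theorem 3.** *There are absolute constants $c,\kappa_0,\lambda_0,d_0>0$ with the following property. Let $M=0$, $\kappa\ge\kappa_0$, $\lambda\le\lambda_0$, $d\ge d_0$ and $1\le m\le d/2$.*

1. *For every choice of gaps,*
$$\inf_{\tilde\Pi}\sup_{\rho\in\mathcal P}\mathbb E\|\tilde\Pi-\Pi^*\|\ge c\min\Bigl\{1,\ \frac1\lambda\sqrt{\frac dN}\Bigr\}.$$
2. *For independent observations, the same minimax risk is at least $1/2$ for every $N$.*

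*Both bounds hold already for densities with $C=I$ and spectral gap at least $1/3$.*

Here a spectral gap of at least $\gamma$ means that $\gamma\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2$ on $H^1(\rho)$.

**One metastable trajectory.** For a multimodal density, the relaxation time $1/\gamma$ can be very long. Extracting $d$ nearly independent pairs from one trajectory would take time of order $d/\gamma$ or more. In fact the costs of dimension and of metastability add.

**Theorem 4.** *Let $M=0$, and let $\rho\in\mathcal P$ have spectral gap at least $\gamma\in(0,1]$. Take $(X_i,X_i')=(X(t_{i-1}),X(t_i))$, where the gaps $t_i-t_{i-1}$ are independent exponentials of mean one. Then for $N\ge2$,*
$$\mathbb E\|\hat\Pi-\Pi^*\|\le c_\kappa\Bigl(\frac1\lambda\sqrt{\frac{md\log N}N}+\frac{m^2}{\lambda^2\gamma N}\Bigr).$$

Thus $\gamma N$, the number of relaxation times covered, only has to be large compared with $m^2/\lambda^2$.

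**Equidistant observations.** Exponential gaps are sometimes very short, but the linear sample size does not depend on this. Let $M=0$ and define
$$G_k=\mathbb E[X(0)X(k)^\top],\qquad B_k=A^{1/2}G_kA^{1/2},\qquad B=B_1.$$
With $F(y)=1/(1-\log y)$ and $F(0)=0$, put
$$\bar F=F(B)+2(eI-B)^{-1}(B_2-B^2)(eI-B)^{-1},\qquad \bar K=I+C-C^{1/2}\bar F^{-1}C^{1/2}.\tag{4}$$

**Theorem 5.** *Let $M=0$ and $\rho\in\mathcal P$. Estimate $\bar K$ by plugging in the symmetrized sample moments of $N$ independent copies of $(X(0),X(1),X(2))$. Put $\Delta=c_\kappa\delta_N$ for a suitable $c_\kappa$, and suppose $\Delta\le1/2$. With probability at least $1-\varepsilon$ the following hold.*

1. *If $\Pi^*X$ and $\Pi^\perp X$ are independent, the projector $\hat\Pi$ on the $m$ leading eigenvectors satisfies $\|\hat\Pi-\Pi^*\|\le2\Delta/\lambda$.*
2. *In general, the spectral projector $\hat\Pi^+$ for the eigenvalues above $2\Delta$ satisfies*
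$$\operatorname{rank}\hat\Pi^+\le c_\kappa m\log(1/\Delta),\qquad\|(I-\hat\Pi^+)\Pi^*\|\le\sqrt{3\Delta/\lambda}.$$

*Moreover, for each $\alpha>0$ there are $n$ and $c'$, depending only on $(\alpha,\kappa,\lambda)$, such that $c'(d+\log(1/\varepsilon))$ independent copies of $(X(0),\dots,X(n))$ suffice to estimate $\Pi^*$ within $\alpha$ with probability $1-\varepsilon$, in polynomial time.*

The rate in part 1 is optimal by Theorem 3.

**Unknown friction.** Let $C_2$ be the lagged covariance across two independent exponential gaps.

**Theorem 6.** *Let $M=0$ and $\rho\in\mathcal P$. In any linear coordinates, the matrix*
$$K_2=(C-C_1)^{-1}(C_2-C_1AC_1)(C-C_1)^{-1}$$
*has range $\mathcal I$. If the Fisher information matrix of $\rho$ in normalized coordinates is at most $\Phi I$, then in those coordinates $\lambda_m(K_2)\ge\lambda^2/\Phi$ and $C-C_1\succeq(1+\Phi)^{-1}I$.*

By the argument for Theorem 2, independent triples therefore give error $O(\lambda^{-2}\delta_N)$ without knowledge of $\Gamma$ or $\tau$. The constant depends on $\kappa$, $\Phi$ and the condition number of $\Gamma$.

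## 3 Algorithms

### 3.1 Normalization

Multiply the observations by $\Lambda^{1/2}$, where $\Lambda=M/\tau^2+\Gamma/\tau$.

### 3.2 Computing the estimator of the projector

Form $\hat C$ and $\hat C_1$ by (3), and then $\hat K$ by (2). For equidistant overdamped data use (4) instead. Keep the $m$ leading eigenvectors or, if $m$ is unknown, those above the threshold of Theorem 2 or 5. Multiplying them by $\Lambda^{1/2}$ gives a basis in the original coordinates.

### 3.3 Complexity

The moments take $O(Nd^2)$ operations. The rest is a fixed number of products and eigendecompositions of $d\times d$ matrices. No test functions or probe vectors are drawn.

## 4 Examples

**A fixed signal in growing dimension.** Take the Gaussian mixture (A) of [8] and append $d-2$ standard normal coordinates, with $M=0$ and $\Gamma=I$. Then $\kappa$, $\lambda$ and $\gamma$ can be chosen independently of $d$. Any fixed accuracy is reached with $O(d)$ pairs, or with one trajectory of $O(d\log d)$ observations. The first three moments of this signal are Gaussian, which for independent samples is the regime of the $d^2$ barrier [10].

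**A cryptographically hard signal.** For a unit vector $v$, let
$$\rho_v(x)\propto\phi_I(x)\bigl(1+\tfrac12\cos(\omega v^\top x)\bigr),\qquad\omega=\sqrt{8\pi d}.$$
Take $\psi=\omega^{-1}\sin(\omega v^\top x)$ minus its projection on linear functions. As $d\to\infty$, we have $v^\top\mathbb E\nabla\psi\to1/4$ and $\|\psi\|_*^2\to1/2$. Hence $\lambda=1/10$ is admissible for large $d$. Also $\kappa$ is an absolute constant and $\gamma\ge1/3$. Theorem 2 finds $\pm v$ with error $O(\sqrt{d/N})$.

For independent samples, recall the continuous LWE problem. One observes samples $(y,z)$, where $y$ has density $e^{-\pi|y|^2}$. Either $z$ is uniform on $[0,1)$ and independent of $y$, or $z=2\sqrt d\,v^\top y+\xi \bmod 1$, where $\xi$ has density proportional to $e^{-16\pi\xi^2}$. A polynomial time test between these cases would give a polynomial time quantum algorithm for approximating worst-case lattice problems within polynomial factors [3].

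Accept $x=\sqrt{2\pi}\,y$ with probability $\frac12+\frac14e^{\pi/16}\cos2\pi z$. The accepted points have density $\phi_I$ in the first case and $\rho_v$ in the second. An estimate $\hat v$ within $1/d$ of $\pm v$ would separate the cases, by averaging $\cos(\omega\hat v^\top x)$ over fresh points. Under the lattice assumption, this accuracy is therefore unattainable in polynomial time from independent samples.

## 5 Conclusion

For equilibrium trajectories, the set that Sparse NGCA approximates by random search is controlled by two covariance matrices. This gives an efficient estimator of the whole non-Gaussian subspace, which is minimax optimal for overdamped dynamics.

The results require that the observed vector itself follows the stated dynamics. Three questions remain open: the optimal rate for equidistant data with general covariance, the necessity of the factor $\sqrt{m\log N}$ in Theorem 4, and the extension of Theorems 3–6 to positive mass.

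## Appendix A. Standard tools

We use the following facts; see [21, 22].

**(T1)** Let $(Y_i,Y_i')$ be i.i.d., with both marginals satisfying the exponential moment bound in $\mathcal P$. If $\delta_N\le1$, then $\|N^{-1}\sum_i Y_iY_i'^\top-\mathbb EY_1Y_1'^\top\|\le c\kappa\delta_N$ with probability at least $1-\varepsilon$. This is Bernstein's inequality on a net of the sphere.

**(T2)** For a standard normal vector $\xi$ and a symmetric matrix $D$, we have $|\xi^\top D\xi-\operatorname{Tr}D|\le c(\|D\|_F\sqrt s+\|D\|s)$ with probability at least $1-2e^{-s}$.

**(T3)** If $\hat\Pi$ projects on $m$ eigenvectors of a symmetric matrix $\hat K$ with eigenvalues at least $a>0$, then $\|\hat\Pi-\Pi^*\|=\|\hat\Pi\Pi^\perp\|\le\|\hat K\Pi^\perp\|/a$.

**(T4)** If $n\ge16$ laws have pairwise Kullback–Leibler divergences at most $\frac14\log n$, every test among them has average error at least $1/2$ (Fano's inequality).

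## Appendix B. Proofs

Let $L$ be the generator in $L^2$ of the invariant law, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With $\ell_u(x)=u^\top x$,
$$u^\top C_1w=\langle\ell_u,(1-L)^{-1}\ell_w\rangle .$$
For $M=0$, the operator $L$ is self-adjoint and $\langle f,(1-L)g\rangle=\langle f,g\rangle_*$. For $M\succ0$,
$$Lf=v^\top\nabla_xf+(\nabla\log\rho-\Gamma v)^\top M^{-1}\nabla_vf+\operatorname{Tr}(M^{-1}\Gamma M^{-1}\nabla_v^2f),$$
and $L^*$ is obtained by the substitution $v\mapsto-v$. By Itô's formula, both domains contain the linear functions, and the smooth functions that are compactly supported in $x$ and affine in $v$.

### B.1 Proof of Theorem 1

We use a variational resolvent bound of the kind developed in [14].

**Lemma 1.** *For $f\in L^2(\rho)$ and $\psi\in H^1(\rho)$,*
$$\langle f,(1-L)^{-1}f\rangle\ge2\langle f,\psi\rangle-\|\psi\|_*^2 .$$

*Proof.* Put $g=(1-L)^{-1}f$. For $M=0$, expand $\|g-\psi\|_*^2\ge0$.

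For $M\succ0$, we may assume $\psi\in C_c^\infty$ by density. Let $h=\psi+v^\top M\nabla\psi$. Since $M+\Gamma=I$,
$$\bigl(1-\tfrac12(L+L^*)\bigr)h=\psi+v^\top\nabla\psi=(1-L^*)\psi .$$
As $\mathbb E VV^\top=M^{-1}$, this gives $\langle h,(1-L)h\rangle=\|\psi\|_*^2$. Since $L$ generates a contraction semigroup,
$$0\le\langle g-h,(1-L)(g-h)\rangle=\langle g,f\rangle-2\langle g,(1-L^*)\psi\rangle+\|\psi\|_*^2 .$$
The middle scalar product equals $\langle f,\psi\rangle$. ∎

Taking $f$ and $\psi$ linear, and using that the resolvent is a contraction, we get
$$C(I+C)^{-1}C\preceq C_1\preceq C.\tag{5}$$
Thus $K$ is well defined and $K\preceq I$.

Fix $u$ and let $a=C_1^{-1}Cu$. Let $\psi$ generate $\beta\in\mathcal S$. Lemma 1, applied to $\ell_a$ and $\ell_u-s\psi$, gives
$$u^\top CC_1^{-1}Cu\le\|\ell_u-s\psi\|_*^2\le u^\top(I+C)u-2s\,u^\top\beta+s^2 .$$
With $s=u^\top\beta$ this reads $(u^\top\beta)^2\le u^\top Ku$. Hence $K\succeq0$ and $\mathcal S\subseteq K^{1/2}\mathcal B_d$.

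For $w\perp\mathcal I$, (1) yields
$$(1-L)(\ell_w+w^\top Mv)=\ell_{(I+A)w},\qquad\text{so}\qquad C_1(I+A)w=Cw.\tag{6}$$
Therefore $Kw=(I+C)w-C(I+A)w=0$.

Conversely, let $Kw=0$, so that $w\perp\mathcal S$. For $\psi\in C_c^\infty$, the function $\psi_0=\psi-x^\top A\,\mathbb E[X\psi]$ satisfies $\mathbb E[X\psi_0]=0$. Integration by parts gives
$$\mathbb E\bigl[\psi\,w^\top(\nabla\log\rho+AX)\bigr]=-w^\top\mathbb E\nabla\psi_0=0.$$
As $\psi$ is arbitrary, (1) shows that $w\perp\mathcal I$.

Finally, let $M=0$ and $\psi_u=\ell_u-(1-L)^{-1}\ell_a$. Then $\mathbb E[X\psi_u]=Cu-C_1a=0$, and for every $w$,
$$w^\top\mathbb E\nabla\psi_u=\langle\ell_w,\psi_u\rangle_*=w^\top Ku,\qquad\|\psi_u\|_*^2=\langle\ell_u,\psi_u\rangle_*-\langle\ell_a,\psi_u\rangle=u^\top Ku .$$
So $\mathcal S$ contains $\{Ku:u^\top Ku\le1\}=K^{1/2}\mathcal B_d$. ∎

### B.2 Proof of Theorem 2

By (5), $C_1\succeq(2\kappa^2)^{-1}I$. If $\hat C$ and $\hat C_1$ are within $\eta\le(4\kappa^2)^{-1}$ of $C$ and $C_1$, then $\|\hat C_1^{-1}-C_1^{-1}\|\le8\kappa^4\eta$, and hence
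$$\|\hat K-K\|\le c\kappa^6\eta .\tag{7}$$
The error bound is trivial if $\Delta\ge\lambda/2$. Otherwise (T1) and (7) give $\|\hat K-K\|\le\Delta$ with probability at least $1-\varepsilon$. Since $K\succeq\lambda\Pi^*$ and $K\Pi^\perp=0$, Weyl's inequality gives
$$\lambda_m(\hat K)>\lambda/2>\Delta\ge\lambda_{m+1}(\hat K).$$
Now apply (T3). Integrating the tail bound gives the expectation. ∎

### B.3 Proof of Theorem 3

We perturb the normal density by fine random oscillations. They are invisible in independent samples. On a trajectory, their only visible effect is to slow the diffusion, as in the classical formula of [15].

**Construction.** Let $\phi$ be the standard normal density on $\mathbb R$. Let $b\in C_c^\infty(0,1)$ be a nonzero multiple of the third derivative of a bump symmetric about $1/2$, scaled so that $|b|\le1$. For $0<\theta\le1/4$, $h>0$ and signs $\sigma_j$, put
$$q_h(z)=1+\theta\sum_{|j|\le h^{-3/2}}\sigma_j\frac{\phi(jh)}{\phi(z)}\,b(z/h-j),\qquad\rho_h=\phi\,q_h .$$
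On the $j$-th cell, $\phi(jh)/\phi(z)=1+O(h^{1/2})$. Thus $1/2\le q_h\le3/2$ for small $h$. As $b$ is orthogonal to quadratic polynomials, $\rho_h$ is a density with mean zero and variance one.

Define $a$ by $1/a=\int_0^1(1+\theta b)^{-1}$. Since $b(1-t)=-b(t)$, replacing $b$ by $-b$ does not change this integral. Therefore, for any signs, as $h\to0$,
$$q_h\to1,\qquad1/q_h\to1/a\qquad\text{weak-* in }L^\infty .$$
We have $3/4\le a<1$, and $a$ tends continuously to 1 as $\theta\to0$. So for $\lambda\le\lambda_0$ we can choose $\theta$ with $1-a=2\lambda$.

Let $p_t^h$ be the transition density, relative to $\rho_h$, of the overdamped diffusion for $\rho_h$. Let $p_t$ be the transition density, relative to $\phi$, of $dZ=-aZ\,dt+\sqrt{2a}\,dW$.

**Lemma 2.** *Uniformly in the signs, $p_t^h\to p_t$ in $L^2(\phi\otimes\phi)$ for each $t>0$, and the number $K$ associated with $\rho_h$ tends to $1-a$.*

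*Proof.* It suffices to find a convergent subsequence in any sequence of $h\to0$ and signs. Rayleigh quotients for $\rho_h$ and $\phi$ differ by a factor of at most 3. So the eigenvalues of $-L$ satisfy $k/3\le\mu_k^h\le3k$, and for each $k$ the normalized eigenfunction $f_k^h$ is bounded in $H^1(\phi)$.

This space embeds compactly in $L^2(\phi)$. Along a subsequence, for all $k$, we have $\mu_k^h\to\mu_k$ and $f_k^h\to f_k$, strongly in $L^2(\phi)$ and weakly in $H^1(\phi)$. The $f_k$ are orthonormal in $L^2(\phi)$, because $q_h\to1$ weak-*.

Integrating the eigenvalue equation gives
$$\phi(z)(f_k^h)'(z)=-\frac{\mu_k^h}{q_h(z)}\int_{-\infty}^zf_k^h\rho_h .$$
The integrals converge boundedly and pointwise. Passing to the limit in distributions gives $a(\phi f_k')'=-\mu_k\phi f_k$. Thus $f_k$ is an eigenfunction of the limiting generator.

For $g\in C_c^\infty$,
$$\sum_{k>n}\Bigl(\int gf_k^h\rho_h\Bigr)^2\le\frac3n\int g'^2\rho_h.$$
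So Parseval's identity passes to the limit, and the $f_k$ are complete.

The series $p_t^h=\sum_ke^{-t\mu_k^h}f_k^h\otimes f_k^h$ converges term by term and has uniformly small tails, since $\mu_k^h\ge k/3$. This proves the first claim. For the same reason,
$$C_1=\sum_k(1+\mu_k^h)^{-1}\Bigl(\int zf_k^h\rho_h\Bigr)^2\to\frac1{1+a}.$$
Hence $K=2-1/C_1\to1-a$. ∎

**Reduction to a Gaussian experiment.** Let $v$ be a unit vector orthogonal to $e_1,\dots,e_{m-1}$. Take the product density with factors $\rho_h$ along $e_1,\dots,e_{m-1},v$ and $\phi$ along the remaining directions. It has $C=I$, spectral gap at least $1/3$, and an absolute sub-Gaussian constant. Its matrix $K$ is diagonal in the product basis. By Lemma 2 and Theorem 1, it belongs to $\mathcal P$ for small $h$.

Fix the signs in the first $m-1$ coordinates, which then carry no information on $v$. Along $v$, use independent uniform signs. Given the gaps $s_i$, the $N$ observations along $v$ have density $Q_\sigma P_\sigma$ relative to $\phi^{\otimes N}$, where
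$$Q_\sigma=\prod_iq_h(z_i),\qquad P_\sigma=\prod_ip^h_{s_i}(z_i,z_{i+1}).$$
Here $p^h_\infty=p_\infty=1$. With $P=\prod_ip_{s_i}(z_i,z_{i+1})$,
$$(P-\mathbb E_\sigma Q_\sigma P_\sigma)_+\le P\,|1-\mathbb E_\sigma Q_\sigma|+(3/2)^N\,\mathbb E_\sigma(P-P_\sigma)_+ .$$
We have $\mathbb E_\sigma Q_\sigma=1$ unless two of the $z_i$ are within distance $h$. By Lemma 2, $P_\sigma\to P$ in measure, uniformly in $\sigma$. Both terms are dominated by a multiple of $P$, so their integrals tend to zero. Random gaps are handled by a further dominated convergence.

Thus, after discarding the first $m-1$ coordinates, the mixture over signs converges in total variation to the law of a sampled Ornstein–Uhlenbeck process. This process has invariant law $\mathcal N(0,I)$, rate $a$ along $v$, and rate 1 in the other directions. As the loss is bounded, Bayes lower bounds over finitely many $v$ transfer from the limit to $\mathcal P$.

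**The limit experiment.** If all gaps are infinite, the limit law does not depend on $v$. Two orthogonal choices of $v$ give projectors at distance one, which proves part 2.

The transition over a gap $t$ is $\mathcal N(B_vx,\Sigma_v)$, where
$$B_v=e^{-t}I+(e^{-at}-e^{-t})vv^\top,\qquad\Sigma_v=I-B_v^2\succeq(1-e^{-t})I.$$
Its mean divergence from the transition for $v'$ equals
$$\tfrac12\|\Sigma_{v'}^{-1/2}(B_v-B_{v'})\|_F^2+\tfrac14\operatorname{Tr}\bigl[(\Sigma_{v'}^{-1}-\Sigma_v^{-1})(\Sigma_v-\Sigma_{v'})\bigr].$$
Now $e^{-at}-e^{-t}\le2\lambda te^{-t/2}$, $e^{-2at}-e^{-2t}\le4\lambda te^{-t}$ and $\max(t,t^2)\le e^t-1$. So this divergence is at most $6\lambda^2\|vv^\top-v'v'^\top\|_F^2$, *for every* $t$.

Take $v=\sqrt{1-r^2}\,e_m+ru$ with $r\le1/2$. Let $u$ range over $e^{cd}$ unit vectors in $\operatorname{span}(e_{m+1},\dots,e_d)$ at mutual distances at least $1/2$. The projectors are at least $r/4$ apart in operator norm and at most $4r$ apart in Frobenius norm. The total divergences are therefore at most $96N\lambda^2r^2$. Apply (T4) with $r=c\min\{1,\lambda^{-1}\sqrt{d/N}\}$. ∎

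### B.4 Proof of Theorem 4

We may assume $\eta:=\sqrt{md\log N/N}\le1$. Put
$$E_0=(\hat CA-I)\Pi^\perp,\qquad E_1=\bigl(\hat C_1(I+A)-\hat C\bigr)\Pi^\perp,\qquad\xi=\|E_0\|+\|E_1\|.$$
Substitution in (2) gives
$$\hat K\Pi^\perp=-E_0+\hat C\hat C_1^{-1}E_1.\tag{8}$$

**Lemma 3.** *Without any assumption on the spectral gap, $\mathbb E\xi\le c_\kappa\eta$.*

*Proof. Step 1: single entries.* Let $u$ and $w\perp\mathcal I$ be unit vectors. By (6), the variables $u^\top X_i\cdot w^\top((I+A)X_i'-X_i)$ are martingale differences with variance at most $c_\kappa$. The entry $2N\,u^\top E_1w$ is their sum plus its time reversal, which has the same law.

Next, $2N\,u^\top E_0w=\sum_i(g(X_i)+g(X_i'))$, where $g(x)=u^\top x\cdot w^\top Ax-u^\top w$. We bound this sum as in [13]. By (1) and integration by parts,
$$|\langle g,f\rangle|=|\mathbb E[u^\top X\,\partial_wf]|\le\sqrt\kappa\,\|\nabla f\|.$$
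Taking $f=(s-L)^{-1}g$ gives $\langle g,(s-L)^{-1}g\rangle\le\kappa$ for all $s>0$. By the spectral theorem, the nonnegative lagged moments $\langle g,(1-L)^{-k}g\rangle$, $k\ge1$, sum to at most $\kappa$. Also $\|g\|\le c_\kappa$. Altogether,
$$\mathbb E(u^\top E_jw)^2\le c_\kappa/N,\qquad j=0,1.\tag{9}$$

*Step 2: the process is nearly Gaussian outside a small subspace.* Let $A_0$ be the compression of $A$ to $\mathcal I^\perp$. Its spectrum lies in $[1/\kappa,\kappa]$. By (1), the equation for $\Pi^\perp X$ is linear. Extending the stationary process to all real times, we get
$$\Pi^\perp X(t)=Y(t)-\int_0^\infty e^{-sA_0}\Pi^\perp A\Pi^*X(t-s)\,ds,$$
where $Y$ is a stationary Ornstein–Uhlenbeck process with drift $-A_0Y$.

Let $U$ be spanned by $\mathcal I$ and the spaces $A_0^j\Pi^\perp A\mathcal I$, $0\le j<k$. Let $Q$ project on $U^\perp$. Taylor's formula gives
$$\|Qe^{-sA_0}\Pi^\perp A\Pi^*\|\le\kappa\min\{e^{-s/\kappa},(s\kappa)^k/k!\}.$$
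Splitting at $s=k/(e^2\kappa)$ shows that the integral of this bound is at most $c_\kappa e^{-k/c_\kappa}$. Choose $k\le c_\kappa\log N$ to make it at most $N^{-2}$. Then $\dim U\le c_\kappa m\log N$. Replacing $X$ by $Y$ changes $Q(\hat C-C)Q$ and $Q(\hat C_1-C_1)Q$ by at most $c_\kappa d/N^2$ in expected norm.

*Step 3: the Gaussian block.* Let $\nu=\max_i\sum_je^{-|t_i-t_j|/\kappa}$. Any $n$ consecutive gaps sum to at most one with probability at most $1/n!$. A union bound gives $\mathbb E\nu\le c_\kappa\log N$.

Given the times, $(u^\top Y(t_i))_{i\le N}$ is Gaussian for each unit $u$. Its covariance has norm at most $\kappa\nu$ and trace at most $\kappa(N+1)$. By (T2) on a net, the matrices (3) for $Y$ deviate from their conditional means by at most $c_\kappa(\sqrt{\nu d/N}+\nu d/N)$ in conditional expected norm.

These conditional means are $A_0^{-1}$ and $N^{-1}\sum_iA_0^{-1}e^{-(t_i-t_{i-1})A_0}$. The latter is an i.i.d. average, with expected Frobenius deviation at most $c_\kappa\sqrt{d/N}$. Hence
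$$\mathbb E\|Q(\hat C-C)Q\|+\mathbb E\|Q(\hat C_1-C_1)Q\|\le c_\kappa\eta.\tag{10}$$

*Step 4: assembling the blocks.* By (6),
$$E_0=(\hat C-C)A\Pi^\perp,\qquad E_1=\bigl[(\hat C_1-C_1)(I+A)-(\hat C-C)\bigr]\Pi^\perp.\tag{11}$$
Let $Q'$ project on $\{w:w\perp U,\ Aw\perp U\}$, which has codimension at most $2\dim U$. Then (10) controls $QE_jQ'$. In suitable orthonormal bases, the rest of $E_j$ has at most $3d\dim U$ entries. By (9), its expected Frobenius norm is at most $c_\kappa\eta$. ∎

Compress $\hat C-C$ to $(A\mathcal I^\perp)^\perp$ and $\hat C_1-C_1$ to $((I+A)\mathcal I^\perp)^\perp$. Let $\zeta$ be the sum of the Frobenius norms of these two $m\times m$ matrices. Each entry is an average of a centered stationary sequence whose correlation at distance $k\ge1$ is at most $(1+\gamma)^{1-k}$ in absolute value. Hence
$$\mathbb E\zeta^2\le c_\kappa m^2/(\gamma N).$$

By (11) and symmetry, $\|\hat C-C\|+\|\hat C_1-C_1\|\le c_\kappa(\xi+\zeta)$. On the event $\xi+\zeta\le\lambda/c_\kappa$, inequality (7) gives $\lambda_m(\hat K)\ge\lambda/2$. Then (8) and (T3) give $\|\hat\Pi-\Pi^*\|\le c_\kappa\xi/\lambda$. The complementary event has probability at most $c_\kappa(\mathbb E\xi/\lambda+\mathbb E\zeta^2/\lambda^2)$, and the loss is at most one. ∎

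### B.5 Proof of Theorem 5

**Lemma 4.** *We have $\bar K\succeq K$. If $|u|=1$ and $A^ju\perp\mathcal I$ for $0\le j\le k$, then $u^\top\bar Ku\le c_\kappa e^{-k/c_\kappa}$.*

*Proof.* Define the isometry $Jw=\ell_{A^{1/2}w}$, and put $P=e^L$ and $R=PJ-JB$. Then
$$B=J^*PJ,\quad J^*R=0,\quad R^*R=B_2-B^2,\quad F_0:=J^*F(P)J=A^{1/2}C_1A^{1/2}.$$
Since $\langle Jw,-LJw\rangle=w^\top Aw$, Jensen's inequality gives $e^{-\kappa}I\preceq B\preceq I$.

For real $z\notin[0,1]$, let $R_z=R(z-B)^{-1}$. The identity $(z-P)J=J(z-B)-R$ and its adjoint give
$$J^*(z-P)^{-1}J=(z-B)^{-1}+R_z^*(z-P)^{-1}R_z .$$
The function $F$ is holomorphic off $(-\infty,0]$, apart from a simple pole at $e$, and tends to zero at $0$ and at infinity. Cauchy's formula yields
$$F(y)=\frac e{e-y}-\int_0^\infty\frac{\chi(s)}{s+y}\,ds,\qquad\chi(s)=\frac1{(1-\log s)^2+\pi^2},$$
where $\int_0^\infty\chi(s)\,ds/s=1$. Consequently
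$$D:=\bar F-F_0=R_e^*\bigl[2-e(e-P)^{-1}\bigr]R_e+\int_0^\infty\chi(s)\,R_{-s}^*(s+P)^{-1}R_{-s}\,ds\succeq0 .$$
This proves $\bar K\succeq K$.

Put $S(w)=\sum_{n\ge0}\|R(I-B)^nw\|$. For $|z-1|\ge1$, the Neumann series gives $\|R_zw\|\le S(w)$. Hence $w^\top Dw\le3S(w)^2$. Using $F_0^{-1}-\bar F^{-1}\preceq F_0^{-1}DF_0^{-1}$ and (6), we obtain for $u\perp\mathcal I$
$$u^\top\bar Ku\le3S(w)^2,\qquad w=C^{1/2}(I+A)u .$$

The hypothesis on $u$ and (1) imply $(-L)^jJw=JA^jw$ for $j\le k$. By Taylor's formula, $P^nJw$ is within $(n\kappa)^k|w|/k!$ of the range of $J$. Project the identity
$$P^{n+1}J=JB^{n+1}+\sum_{j=0}^nP^{n-j}RB^j$$
on the orthogonal complement of that range. This gives
$$\|RB^nw\|\le\frac{((n+1)\kappa)^k}{k!}|w|+\sum_{j<n}\|RB^jw\|.$$
By induction, $\|RB^nw\|$ is at most $2^n$ times the first term. The binomial formula then gives
$$\|R(I-B)^nw\|\le3^n\frac{((n+1)\kappa)^k}{k!}|w|.$$
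This is at most $e^{-k}|w|$ when $n+1\le k/(3e^2\kappa)$. For larger $n$, use $\|R(I-B)^n\|\le(1-e^{-\kappa})^n$. Summing over $n$ proves the lemma. ∎

By holomorphic functional calculus, (4) is Lipschitz in operator norm in a neighborhood of $(C,G_1,G_2)$. The radius and the Lipschitz constant depend only on $\kappa$. By (T1), the plug-in estimate is within $\Delta$ of $\bar K$ with probability at least $1-\varepsilon$.

In part 1, $A$ preserves $\mathcal I^\perp$, so Lemma 4 applies for every $k$. Thus $\bar K\Pi^\perp=0$ and $\bar K\succeq\lambda\Pi^*$. We conclude as in B.2.

In part 2, the min-max principle and Lemma 4 give $\lambda_{m(k+1)+1}(\bar K)\le c_\kappa e^{-k/c_\kappa}$. The rank bound follows from Weyl's inequality. For a unit vector $u$ in the kernel of $\hat\Pi^+$,
$$\lambda|\Pi^*u|^2\le u^\top\bar Ku\le3\Delta,$$
which is the second bound.

For the last assertion, let $\eta=c\alpha\lambda\kappa^{-6}$ with $c$ small, assuming $\alpha\le1$. Since $F$ is continuous on $[0,1]$, there is a polynomial $\sum_{k\le n}a_ky^k$ uniformly within $\eta/(2\kappa)$ of it. By the spectral theorem, $\|\sum_ka_kG_k-C_1\|\le\eta/2$. By (T1), the symmetrized empirical version of this sum is within $\eta$ of $C_1$ for the stated sample size, and the sample covariance is within $\eta$ of $C$. Insert them in (2), and apply (7) and (T3). ∎

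### B.6 Proof of Theorem 6

Under $x\mapsto Sx$, the matrix $K_2$ becomes $S^{-\top}K_2S^{-1}$ and $\mathcal I$ becomes $S^{-\top}\mathcal I$. So we may use normalized coordinates. The Fisher information is finite because $\nabla\log\rho$ is Lipschitz.

For $|u|=1$, the spectral measure $\mu$ of $\ell_u$ under $-L$ satisfies $\int s\,d\mu=1$ and $\int s^2d\mu\le\Phi$. The Cauchy–Schwarz inequality gives
$$u^\top(C-C_1)u=\int\frac s{1+s}\,d\mu\ge\frac1{1+\Phi}.$$

Put $a=(C-C_1)^{-1}u$, $w=AC_1a$ and $g=(1-L)^{-1}\ell_a-\ell_w$. Direct computation gives
$$u^\top K_2u=\|g\|^2,\qquad(I-K)w=u,\qquad\langle g,L\ell_w\rangle=|w|^2-w^\top u=w^\top Kw .$$
Here $I-K=CC_1^{-1}(C-C_1)$ is invertible.

If $u\perp\mathcal I$, then $w=u$, and $g=0$ by (6). If $u\in\mathcal I$, then $w\in\mathcal I$ and $|w|\ge1$. In that case
$$\lambda|w|^2\le w^\top Kw\le\|g\|\sqrt\Phi\,|w|,$$
so $u^\top K_2u\ge\lambda^2/\Phi$. ∎

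## References

1. G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *J. Mach. Learn. Res.* 7, 2006.
2. G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inform. Theory* 64, 2018.
3. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
4. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.
5. I. Diakonikolas, D. Kane, S. Liu, T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.
6. I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744, 2024.
7. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
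8. E. Diederichs, A. Juditsky, V. Spokoiny, C. Schütte. Sparse NonGaussian Component Analysis. arXiv:0904.0430, 2009.
9. E. Diederichs, A. Juditsky, A. Nemirovski, V. Spokoiny. Sparse non Gaussian component analysis by semidefinite programming. *Machine Learning* 91, 2013.
10. R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.* 52, 2024.
11. J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025.
12. N. Goyal, A. Shetty. Non-Gaussian component analysis using entropy methods. *STOC*, 2019.
13. C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
14. T. Komorowski, C. Landim, S. Olla. *Fluctuations in Markov Processes*. Springer, 2012.
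15. S. Lifson, J. L. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *J. Chem. Phys.* 36, 1962.
16. L. Molgedey, H. G. Schuster. Separation of a mixture of independent signals using time delayed correlations. *Phys. Rev. Lett.* 72, 1994.
17. H. Mori. Transport, collective motion, and Brownian motion. *Progr. Theoret. Phys.* 33, 1965.
18. G. Pérez-Hernández, F. Paul, T. Giorgino, G. De Fabritiis, F. Noé. Identification of slow molecular order parameters for Markov model construction. *J. Chem. Phys.* 139, 2013.
19. Y. S. Tan, R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. *COLT*, 2018.
20. S. Tolkowsky, O. Meidler, O. Zuk. Measuring and decomposing mode separation via the canonical diffusion. arXiv:2605.08777, 2026.
21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
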